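# Limits of Variance-Aware Bandit Learning in Markov Games Beyond Constant Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far variance-aware bandit learning extends in general-sum Markov games. Zhou et al. (2026) bound the external regret of an $A$-armed bandit over $n$ rounds by $\widetilde O(\sqrt{AQ_n}+A^{3/4}n^{1/4})$, where $Q_n$ is the total variance of the realized losses. From this they learn an $\varepsilon$-coarse correlated equilibrium with $\widetilde O(H^4SA/\varepsilon^2)$ decentralized simulator queries, for horizon $H$ and $S$ states. We show that both rates fail once a deviating player may replace one recommended action by another, or cap its actions at a chosen level.

Consider any polynomial-size class containing these deviations. Its worst-case regret is still $\widetilde O(\sqrt{An})$. However, against an adaptive adversary with variance budget $Q$, the optimal high-probability regret is $\widetilde\Theta(\min\{A\sqrt Q,\sqrt{An}\})$, for large $A$, $n\ge A^4$ and $Q\ge A^2$.

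In Markov games, we consider decentralized schemes that fix their query schedule and averaging weights in advance and protect each player against arbitrary opponents. For large $H$ and small $\varepsilon$, their optimal sample complexity is $\widetilde\Theta(H^4SA\min\{A,H\}/\varepsilon^2)$. Two players who cooperate on sampling need only $\widetilde O(H^4SA/\varepsilon^2)$ queries.

## 1 Introduction

Markov games (Shapley, 1953) model agents with separate objectives who steer a common state. Since joint actions are exponentially many, efficient algorithms usually let each player run its own online learner at each state and then average the play (Song et al., 2022; Jin et al., 2024).

With a simulator, the optimal dependence on the horizon has been reached in two ways. Li et al. (2022) learn a coarse correlated equilibrium (CCE) of an $m$-player game from $\widetilde O(H^4SmA/\varepsilon^2)$ queries. Their players cooperate on sampling: each tries all of its actions while the others keep their strategies fixed. Zhou et al. (2026) remove both the cooperation and the factor $m$. An ordinary bandit learner gives them $\widetilde O(H^5SA/\varepsilon^2)$ queries, and a learner whose regret scales with the variance of its own losses gives $\widetilde O(H^4SA/\varepsilon^2)$. They ask how this framework extends to correlated equilibria.

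A CCE rules out only constant deviations, which ignore the recommended action. A correlated equilibrium rules out all $A^A$ maps from actions to actions. One might expect a polynomial number of maps to cost only a logarithm, as it does for worst-case bandit regret and for variance-dependent regret under full information. We show that the cost is polynomial when bandit feedback and variance dependence are combined.

**Contributions.** Our lower bounds use only *swaps*, which change a single action, and *caps* $a\mapsto\min\{a,c\}$. There are at most $A^2$ such maps.

- **A lower bound for variance-aware bandits.** For large $A$, $n\ge A^4$ and $Q\ge A^2$, an adaptive adversary can keep $Q_n\le Q$ and force regret $\Omega(\min\{A\sqrt Q,\sqrt{An}\})$ with constant probability. Small variance is therefore of no help until $Q$ falls below $n/A$.
- **A horizon penalty in Markov games.** For large $H$ and small $\varepsilon$, decentralized schemes need $\Omega(H^4SA\min\{A,H\}/\varepsilon^2)$ queries, already with two players. The bound allows any learning rule, bonus and value estimate. It assumes a schedule and weights fixed in advance, and a guarantee that holds however the opponent behaves. For $A\ge H$, the $H^5$ rate of ordinary bandit learners is optimal in this model.
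- **Matching upper bounds and a price of decentralization.** For polynomial-size classes, we combine known tools to match both lower bounds up to logarithms. Cooperative sampling retains the $H^4$ rate. With two players, decentralization thus loses a factor $\widetilde\Omega(\min\{A,H\})$, whereas for CCE it loses at most logarithms.

### 1.1 Related Works

Table 1: Simulator queries for $m$ players with $A$ actions each. Here $\Phi$ is any polynomial-size class containing all swaps and caps. "Decentralized" refers to Definition 2.2.

| Result | Deviations | Sampling | Queries |
|---|---|---|---|
| Li et al. (2022) | constant | cooperative | $\widetilde O(H^4SmA/\varepsilon^2)$ |
| Zhou et al. (2026) | constant | decentralized | $\widetilde O(H^4SA/\varepsilon^2)$ |
| Theorem 4.2 | $\Phi$ | cooperative | $\widetilde O(H^4SmA/\varepsilon^2)$ |
| Theorem 4.2 | $\Phi$ | decentralized | $\widetilde O(H^4SA\min\{A,H\}/\varepsilon^2)$ |
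| **Theorem 4.1** | $\Phi$ | decentralized | $\Omega(H^4SA\min\{A,H\}/\varepsilon^2)$ |

The lower bound $\Omega(H^4SA/\varepsilon^2)$ of Li et al. (2022) applies to all sampling methods, so it does not separate them. Swaps define internal regret and the pairwise notion of approximate correlated equilibrium (Hart and Mas-Colell, 2000). General classes of deviations were studied by Greenwald and Jafari (2003) and Stoltz and Lugosi (2007).

For external regret, data-dependent bandit bounds include those of Wei and Luo (2018), Lee et al. (2020) and Zhang (2026). Gerchinovitz and Lattimore (2016) give second-order lower bounds.

The closest impossibility results are those of Wei et al. (2020) and Jia et al. (2024) for contextual bandits, where a learner must test risky actions separately in many contexts. Our problem has no contexts, and the main step is to force the learner to create them through its own actions. We borrow two further ideas. Hiding a change of a noisy arm in a poorly explored phase comes from Auer and Chiang (2016). Retiring good actions one after another appears in the swap regret lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024).

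## 2 Preliminaries

**Notation.** We write $[A]=\{1,\dots,A\}$. The letters $c$ and $C$ in bounds denote positive absolute constants, and $\widetilde O$ hides polylogarithmic factors.

**Deviations.** A deviation is a map $\phi:[A]\to[A]$. The swap $a\to b$ sends $a$ to $b$ and fixes all other actions. The cap at $c$ is $a\mapsto\min\{a,c\}$. Let $\Phi_\star$ be the set of all swaps and caps, which includes the identity. For a distribution $p$, we write $\phi p$ for the law of $\phi(a)$ when $a\sim p$.

**Markov games.** A game has $m$ players with action set $[A]$, $S$ states, horizon $H$, initial state $s_1$, rewards $r_{i,h}(s,\boldsymbol a)\in[0,1]$ and transitions $\mathbb P_h(\cdot\mid s,\boldsymbol a)$. A simulator query at $(h,s,\boldsymbol a)$ returns the rewards and an independent next state.

**Value functions and equilibrium.** A Markov joint policy $\pi$ gives a distribution $\pi_h(\cdot\mid s)$ on joint actions for every $(h,s)$. Its value for player $i$ is $V^\pi_{i,h}$. For a class $\Phi$, set $V^{\Phi,\pi}_{i,H+1}=0$ and
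$$V^{\Phi,\pi}_{i,h}(s)=\max_{\phi\in\Phi}\ \mathbb E_{\boldsymbol a\sim\pi_h(\cdot\mid s)}\big(r_{i,h}+\mathbb P_hV^{\Phi,\pi}_{i,h+1}\big)(s,\phi(a_i),\boldsymbol a_{-i}).$$

**Definition 2.1.** Let $\mathrm{Gap}_i(\pi)=V^{\Phi,\pi}_{i,1}(s_1)-V^\pi_{i,1}(s_1)$. The policy $\pi$ is an $\varepsilon$-approximate $\Phi$-equilibrium if $\max_i\mathrm{Gap}_i(\pi)\le\varepsilon$.

Constant maps give CCE, and the class of all maps gives correlated equilibrium.

**Definition 2.2 (Decentralized scheme).** Before training, a decentralized scheme fixes a list of $N$ pairs $(h,s)$ and a nonnegative weight for each entry. Every pair must have positive total weight.

At each entry, every player chooses a mixed action, the actions are drawn independently, and the simulator is queried once. The scheme gives each player a rule for this choice, which may use all past actions, rewards and transitions. The output $\hat\pi_h(\cdot\mid s)$ is the weighted average of the product distributions used at $(h,s)$.

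The scheme *$(\varepsilon,p)$-protects* player $i$ if following its rule gives $\Pr[\mathrm{Gap}_i(\hat\pi)>\varepsilon]\le p$ in every game, however the others choose their mixed actions. Their choices may depend on the game and on the whole past, including past mixed actions.

V-Value-Iteration (Zhou et al., 2026) is such a scheme, with equal weights. Its analysis for one player does not use the other players' learning rules, so it gives protection against constant deviations.

## 3 Adversarial Bandits with a Variance Budget

In round $t\in[n]$, the learner draws $a^t$ and the adversary draws $\ell^t\in[0,1]^A$, independently given the past. The learner observes $\ell^t(a^t)$. Define
$$\mathrm{Reg}_\Phi=\max_{\phi\in\Phi}\sum_t\big(\ell^t(a^t)-\ell^t(\phi(a^t))\big),\qquad Q_n=\min_{z\in\mathbb R}\sum_t(\ell^t(a^t)-z)^2 .$$
Let $\mathbb E_t$ denote expectation given the past. Define $\overline{\mathrm{Reg}}_\Phi$ in the same way, with $\mathbb E_t[\ell^t(\phi(a^t))]$ in place of $\ell^t(\phi(a^t))$.

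**Construction.** Against constant deviations, time spent on a good action builds a lead over every risky action, so tests of those actions can become rare. Swaps keep a separate account for each recommended action. We force the learner through $K$ good actions in turn, and each starts with almost no lead. The tests must then be repeated $K$ times, and a single cap collects their total cost.

We call this process the *relay*. Write $A=K+1+B$ with $K,B\ge1$. Actions $1,\dots,K+1$ are *safe*, and the other $B$ are *gambles*. Fix $0<\gamma\le\Delta$ and $M\ge1/2$, and put $D=\Delta M/\gamma\ge M$.

Round $t$ has a fixed weight $\omega_t\in[1/2,M]$. The learner chooses a distribution $x^t$ and plays $a^t\sim x^t$. The *mass* of an action $a$ over a set of rounds is $\sum_t\omega_tx^t(a)$.

A hidden parameter $\theta$ is either $0$ or a pair $(k,b)$, with $k\in[K]$ and $b$ a gamble. The relay runs through phases $k=1,\dots,K$. In phase $k$ the mean payoffs are
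$$u^t(a)=\begin{cases}-2\gamma & a<k,\\ 0 & a=k,\\ -\gamma & k<a\le K+1,\\ +2\Delta & a\text{ is a gamble and }\theta=(k,a),\\ -2\Delta & a\text{ is any other gamble.}\end{cases}$$
Playing a gamble $a$ reveals an independent Bernoulli variable with mean $\nu+u^t(a)$, where $\nu$ is fixed and $\nu\pm2\Delta\in[1/4,3/4]$. Safe actions reveal nothing about $\theta$.

Phase $k$ *completes* when the mass of $k$ within that phase reaches $8D$. After each round of phase $k$, the relay stops by the first of these rules that applies:

1. The total mass of gambles is at least $M$.
2. The mass of $\{k+1,\dots,K+1\}$ within phase $k$ is at least $D$.
3. For some $j<k$, the mass of $j$ after phase $j$ is at least $10D$.
4. Phase $k$ has completed, and either $k=K$ or $\theta$ names phase $k$.

The gain of a deviation over the rounds of the relay is $\Gamma(\phi)=\sum_t\omega_t\langle\phi x^t-x^t,u^t\rangle$. The *prior* sets $\theta=0$ with probability $1/2$ and otherwise draws a uniform pair.

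**Lemma 3.1 (Relay).** *Suppose $\Delta^2M\le KB/1000$ and the available rounds have total weight at least $22KD$. For every learner, the relay stops within weight $22KD$, and the gambles have mass less than $2M$. Under the prior, with probability at least $1/16$, one of the following holds.*

*(a) $\theta=0$, and $\Gamma(\phi)\ge\Delta M$ for some $\phi$ that is a cap at a safe action or a swap between safe actions.*

*(b) $\theta=(k,b)$, the swap $k\to b$ has $\Gamma\ge8\Delta D$, and action $k$ has mass at most $13D$.*

**Theorem 3.2.** *Let $\Phi\supseteq\Phi_\star$, $A\ge900$, $n\ge A^4$ and $Q\ge A^2$. For every bandit algorithm there is an adaptive adversary such that $Q_n\le Q$ always and, with probability at least $1/20$,*
$$\mathrm{Reg}_\Phi\ge\tfrac1{500}\min\{A\sqrt Q,\sqrt{An}\}.$$

Taking $Q=n/A$ shows what becomes of the additive term $A^{3/4}n^{1/4}$.

**Corollary 3.3.** *Let $\Phi$, $A$ and $n$ be as above. Suppose an algorithm guarantees $\mathrm{Reg}_\Phi\le\alpha\sqrt{AQ_n}+R$ with probability greater than $19/20$ against every adaptive adversary, where $0\le\alpha\le\sqrt A/1000$. Then $R\ge\sqrt{An}/1000$.*

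The following upper bounds show that Theorem 3.2 is tight.

**Proposition 3.4.** *Let $|\Phi|\ge2$, $\lambda\in(0,1]$, $\delta\in(0,1)$ and $\iota=\ln(8A^3n|\Phi|/\delta)$. For each bound below, some algorithm keeps both $\mathrm{Reg}_\Phi$ and $\overline{\mathrm{Reg}}_\Phi$ under it with probability at least $1-\delta$:*

*(a) $C\iota\sqrt{An}$, with bandit feedback;*

*(b) $\lambda Q_n+CA^2\iota^2/\lambda$, with bandit feedback;*

*(c) $\lambda Q_n+C\iota/\lambda$, when all of $\ell^t$ is observed.*

Let $|\Phi|\le A^{O(1)}$ and tune $\lambda$ to a budget $Q\ge A^2$. Parts (a) and (b) give $\widetilde O(\min\{A\sqrt Q,\sqrt{An}\})$, and part (c) gives $\widetilde O(\sqrt Q)$. The proofs for this section are in Appendices B and C.

## 4 Learning $\Phi$-Equilibria of Markov Games in the Simulator Setting

### 4.1 Description of the Construction and the Algorithm

The hard game runs an independent relay at each of $\Theta(H)$ steps. A safe action pays a small reward and lets the game continue. A gamble ends the game with a lottery whose prize is of order $H$. Gambles can receive only an $O(1/H)$ share of the weight at a typical step. A phase is only a constant times longer than this allowance, so there is room for $\Theta(H)$ phases.

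One difficulty is that the learner's play at later steps changes the value of continuing, which could make gambles attractive or irrelevant. Our opponent prevents this. After a relay stops, it pays an action-independent reward that brings the learner's value to a level fixed in advance. The payment does not change the immediate gain of any deviation.

For the upper bounds we use V-Value-Iteration with a bonus that is linear in the variance.

> **Algorithm 1** (player $i$; parameters $T,\lambda,R$). Set $\hat V_{H+1}=0$. For $h=H,\dots,1$ and each state $s$:
>
> 1. Run a fresh online learner for $T$ rounds. In round $t$, observe $X^t=r_{i,h}(s,\boldsymbol a^t)+\hat V_{h+1}(s')$ and give the learner the loss $1-X^t/H$.
> 2. Set $\hat V_h(s)=\min\{H-h+1,\ \frac1T\sum_tX^t+\frac HT(\lambda Q_T+R)\}$.
>
> The output averages the $T$ product distributions at each $(h,s)$ with equal weights.

In the *cooperative* version, each round queries $(a,\boldsymbol a^t_{-i})$ for every player $i$ and every action $a$. This costs $mA$ queries per round and gives each player its full loss vector.

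### 4.2 Main Results

**Theorem 4.1.** *Let $\Phi\supseteq\Phi_\star$, $m=2$, $H\ge88$, $S\ge3$, $A\ge4$, $0<\varepsilon\le10^{-5}$ and $p<1/20$. Every decentralized scheme that $(\varepsilon,p)$-protects player 1 makes*
$$N\ge c\,\frac{H^4SA\min\{A,H\}}{\varepsilon^2}$$
*queries.*

Player 2 has zero rewards in the hard games. The bound therefore persists if the opponent is promised to have no regret of any kind.

**Theorem 4.2.** *Let $2\le|\Phi|\le A^{O(1)}$, $\varepsilon\in(0,H]$ and $p\in(0,1)$. With suitable learners and parameters, Algorithm 1 is a decentralized scheme that $(\varepsilon,p)$-protects every player using $\widetilde O(H^4SA\min\{A,H\}/\varepsilon^2)$ queries. Its cooperative version gives the same guarantee using $\widetilde O(H^4SmA/\varepsilon^2)$ queries.*

If all players follow the algorithm with $p/m$ in place of $p$, the output is an $\varepsilon$-approximate $\Phi$-equilibrium with probability at least $1-p$.

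The two versions have the same form of output and the same guarantee. The separation comes from the cooperative players' ability to test actions without placing those tests in the output. Theorems 4.1 and 4.2 are proved in Appendices B.3 and C.2.

## 5 Conclusion

Variance-aware bandits make decentralization essentially free for CCE. We have shown that adding swaps and caps raises the two-player cost by a factor of $\min\{A,H\}$, up to logarithms, for schemes that protect against arbitrary opponents. Our lower bound does not cover guarantees that hold only in self-play, data-dependent schedules or weights, or the online protocol. Those cases remain open here.

## A Auxiliary Lemmas

**Lemma A.1.** *Let $\beta\in(0,1]$, and let $\rho_t\in[1,\bar\rho]$ be predictable and nondecreasing. Suppose $X_t$ is adapted and, for some predictable $s_t\ge0$,*
$$|X_t|\le3\rho_t,\qquad \mathbb E_tX_t=-\beta s_t,\qquad \mathbb E_tX_t^2\le10\rho_ts_t .$$
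*Then $\sum_{t\le n}X_t\le20\rho_n\iota/\beta$ with probability at least $1-2\bar\rho e^{-\iota}$.*

*Proof.* Fix $r\ge1$ and let $\xi=\beta/(10r)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb E_te^{\xi X_t}\le1$ whenever $\rho_t\le r$. By Markov's inequality, $\sum_tX_t\mathbb I\{\rho_t\le r\}\le10r\iota/\beta$ except with probability $e^{-\iota}$. Take a union bound over the powers of two in $[1,2\bar\rho]$, and use the smallest one that is at least $\rho_n$. □

**Theorem A.2 (Neu, 2015, Theorem 2).** *Consider $A$ actions and $J\ge2$ experts. The losses and the advice distributions $\xi^t_j$ may depend on the past. Exp4-IX keeps weights $w^t$ determined by the past and samples $a^t\sim\sum_jw^t(j)\xi^t_j$. With its prescribed tuning, with probability at least $1-\delta$,*
$$\sum_t\ell^t(a^t)-\min_j\sum_t\langle\xi^t_j,\ell^t\rangle\le2\sqrt{2An\ln J}+\Big(\sqrt{2An/\ln J}+1\Big)\ln(2/\delta).$$

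## B Missing Proofs for the Lower Bounds

### B.1 Proof of Lemma 3.1

**Duration.** A round has weight at most $M\le D$, so action $k$ has mass less than $9D$ within phase $k$. While the relay has not stopped, rules 1–3 bound the total weight by $M+K(9D+D+10D)\le21KD$. The last round adds at most $M$. Likewise, the final mass of gambles is less than $2M$.

**Stopping by rules 1–3 when $\theta=0$.** In each case alternative (a) holds.

- Under rule 1, use the cap at $K+1$. It gains $2\Delta-\gamma\ge\Delta$ per unit of gamble mass, so $\Gamma\ge\Delta M$.
- Under rule 2, use the cap at $k$. Before phase $k$, action $k$ is at least as good as every larger action. Within phase $k$ it beats each of them by at least $\gamma$. Hence $\Gamma\ge\gamma D=\Delta M$.
- Under rule 3, use the swap $j\to K+1$. It is neutral before phase $j$, loses at most $9\gamma D$ in phase $j$, and gains at least $10\gamma D$ afterwards. Hence $\Gamma\ge\Delta M$.

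**Stopping by rule 4.** Let $q$ be the probability that the relay stops by rule 4 when $\theta=0$. For a pair $(k,b)$, let $F_{k,b}$ be the event that

- phase $k$ completes without rules 1–3 having applied,
- the mass of $k$ before phase $k$ is at most $4D$, and
- the mass of $b$ within phase $k$ is at most $4M/(KB)$.

Suppose $\theta=0$ and the relay stops by rule 4. The masses of the actions $k$ before their own phases sum to less than $KD$, and the gambles have mass less than $M$. So each of the last two conditions fails for at most a quarter of the pairs. The average of $\Pr_0(F_{k,b})$ over pairs is therefore at least $q/2$.

Now let $\theta=(k,b)$. On $F_{k,b}$ the relay stops at the end of phase $k$. The swap $k\to b$ gains at least $2\Delta\cdot8D$ in that phase and loses at most $2\Delta\cdot4D$ before it. Action $k$ has mass at most $13D$, so (b) holds.

**Change of measure.** Consider the history, including the learner's random seed, until phase $k$ completes or the relay stops. It determines $F=F_{k,b}$. Its laws under $0$ and $(k,b)$ differ only through plays of $b$ in phase $k$. Let $\Lambda=d\Pr_0/d\Pr_{k,b}$ be the likelihood ratio.

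Under $\Pr_0$, a round of phase $k$ multiplies the ratio by a factor with conditional mean $1+\chi\,x^t(b)$, where
$$\chi=\frac{(4\Delta)^2}{(\nu+2\Delta)(1-\nu-2\Delta)}\le86\Delta^2 .$$
Thus $\mathbb E_0[\Lambda\exp(-\chi\sum_tx^t(b))]\le1$, where the sum is over phase $k$. Since $\omega_t\ge1/2$, on $F$ we have
$$\chi\sum_tx^t(b)\le\frac{688\Delta^2M}{KB}<\ln2 .$$
Hence $\mathbb E_0[\Lambda\mathbb I_F]\le2$. By Cauchy–Schwarz,
$$\Pr\nolimits_0(F)^2\le\mathbb E_0[\Lambda\mathbb I_F]\,\mathbb E_0[\Lambda^{-1}\mathbb I_F]\le2\Pr\nolimits_{k,b}(F).$$
By Jensen's inequality, the average of $\Pr_{k,b}(F_{k,b})$ is at least $q^2/8$. So (a) or (b) holds with probability at least $(1-q)/2+q^2/16\ge1/16$. □

### B.2 Proof of Theorem 3.2

Take $K=\lfloor A/2\rfloor$, so that $A^2/5\le KB\le A^2/4$. Set $\omega_t=1$, $\nu=1/2$ and
$$M=\min\Big\{Q,\frac n{11A}\Big\},\qquad\Delta=\sqrt{\frac{KB}{1000M}},\qquad\gamma=\min\Big\{\Delta,\sqrt{\frac M{8n}}\Big\}.$$
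Then $M\ge A^2$ and $\Delta\le1/8$. Also $D=\max\{M,\sqrt{nKB/125}\}$, so $22KD\le11AD\le n$ because $n\ge A^4$.

Treat the algorithm's randomness as a seed, and let $x^t$ be the point mass at $a^t$. During the relay, a safe action has loss $1/2-u^t(a)$. Each gamble has an independent Bernoulli loss with mean $1/2-u^t(a)$. After the relay, all losses equal $1/2$. Fewer than $2M$ gambles are played, so
$$Q_n\le\sum_t(\ell^t(a^t)-\tfrac12)^2\le M/2+4\gamma^2n\le M\le Q .$$

It remains to compare the realized regret with $\Gamma$.

In case (a) of Lemma 3.1, the difference is zero for a swap between safe actions. For a cap at a safe action, it is the sum of the centered losses of the played gambles. This martingale has second moment at most $M/2$. By Chebyshev's inequality, its absolute value exceeds $\Delta M/2$ with probability at most $2/(\Delta^2M)$.

In case (b), the difference is minus the sum of the centered losses of $b$ over the relay rounds in which $k$ is played. Truncate this martingale after $\lfloor13D\rfloor$ such rounds, which does not change it in case (b). Its second moment is at most $13D/4$. Its absolute value therefore exceeds $4\Delta D$ with probability at most $2/(\Delta^2M)$.

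Finally, $2/(\Delta^2M)\le10^4/A^2\le1/80$. So for some fixed $\theta$, with probability at least $1/16-1/80=1/20$,
$$\mathrm{Reg}_\Phi\ge\frac{\Delta M}2\ge\frac{A\sqrt M}{2\sqrt{5000}}\ge\frac1{500}\min\{A\sqrt Q,\sqrt{An}\}.\qquad\square$$

### B.3 Proof of Theorem 4.1

Put
$$L=\lfloor H/2\rfloor,\qquad K=\min\{\lfloor A/2\rfloor,\lfloor L/44\rfloor\},\qquad B=A-K-1,$$
$$g=10^4\varepsilon\le\tfrac1{10},\qquad\Delta=g/L .$$
Then $K\ge\min\{A,H\}/176$ and $B\ge A/4$. It suffices to show that a scheme with
$$N\le\frac{KBL^4S}{1000g^2}\tag{1}$$
fails with probability at least $1/20$ for some game and some opponent. Let $T=4N/(LS)$ and $M=T/(4L)$. Inequality (1) says that $\Delta^2M\le KB/1000$.

**States.** At every step, label three distinct states $\circ$, $+$ and $-$. At step 1, $\circ$ is $s_1$. At steps $2,\dots,L$, $\circ$ is a state with the fewest scheduled queries.

By default, transitions preserve the label and rewards are zero. At steps $L+1,\dots,2L$, player 1 receives $1$ at $+$, $0$ at $-$ and $1/4$ at $\circ$. Unlabeled states have zero reward and lead to $-$. Player 2 always receives zero.

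Call $h\in\{2,\dots,L\}$ *active* if $(h,\circ)$ has at most $T$ queries. Any other step in this range has more than $4N/L$ queries in total. So there are $L'\ge L-1-L/4\ge L/2$ active steps.

Rescale the weights at each active $(h,\circ)$ to sum to $T$. Rounds with weight below $1/2$ then total at most $T/2$. Call each remaining round *medium* if its weight is at most $M$, and *heavy* otherwise. One of these two types has total weight at least $T/4$.

**Case 1: heavy rounds have weight at least $T/4$ at some active step $h$.** Only $(h,\circ)$ departs from the default. Player 2 has a special action, which it plays exactly in the heavy rounds.

Under this action, the next state is $+$ with probability $1/2+\xi\Delta$ if player 1 plays action 1, and with probability $1/2-\xi\Delta$ otherwise. The remaining probability goes to $-$. The sign $\xi\in\{\pm1\}$ is hidden.

There are fewer than $4L$ heavy rounds. The two laws of the transcript thus have KL divergence at most $4L\cdot\frac{16}3(2\Delta)^2\le0.02$. By Pinsker's inequality, their total variation distance is at most $0.1$.

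Let $E$ be the event that action 1 has mass at least $T/8$ in the heavy rounds. If $\xi=-1$ and $E$ holds, the swap $1\to2$ gains at least $2L\Delta/8=g/4>\varepsilon$. If $\xi=1$ and $E$ fails, the cap at 1 gains at least as much. For one of the two signs, the scheme fails with probability at least $0.45$.

**Case 2: medium rounds have weight at least $T/4$ at every active step.** We use the relay with $\gamma=\Delta$, so that $D=M$ and $22KD\le T/8$. Draw independent parameters $\theta_h$ from the prior, one for each active step.

*The game.* Set $v_{L+1}=L/4$ and $v_h=v_{h+1}+g\,\mathbb I\{h\text{ is active}\}$. At an active $(h,\circ)$, player 2 has actions $1,\dots,K$ and two idle actions. Its remaining actions copy the first idle action.

Suppose player 2 plays $k\le K$, and let $u$ be the payoff vector of phase $k$ under $\theta_h$.

- A safe action $a$ pays $2g+Lu(a)\in\{0,g,2g\}$ and leads to $\circ$.
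- A gamble $a$ pays zero. It leads to $+$ with probability $\nu_h+u(a)$ and to $-$ otherwise, where $\nu_h=v_{h+1}/L+2\Delta$.

Since $v_{h+1}/L\in[1/4,1/4+g]$, we have $\nu_h\pm2\Delta\in[1/4,3/4]$. Under the two idle actions the next state is $\circ$, and player 1 receives $0$ or $1$ respectively, whatever it plays.

If the next value at $\circ$ is $v_{h+1}$, then every action $a$ played against $k$ is worth
$$v_{h+1}+2g+Lu(a).\tag{2}$$

*The opponent.* At each active $(h,\circ)$, player 2 runs the relay on the medium rounds by playing the current phase. In the other rounds before the relay stops, it idles with reward $0$. When the relay stops, let
$$U=\sum_{t\text{ in the relay}}\omega_t\big(2g+L\langle x^t,u^t\rangle\big)\in[0,gT/2],$$
and let $W\ge T/8$ be the weight of all later rounds at $(h,\circ)$. In each of these rounds player 2 idles, choosing reward $1$ with probability $(gT-U)/W\in[0,8g]$.

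By (2) and backward induction, $V^{\hat\pi}_{1,h}(\circ)=v_h$ for all $h\le L+1$, on every run of training.

*Successful steps.* Call an active step *successful* if (a) or (b) of Lemma 3.1 holds there. Fix an active step $h$ and the parameters of all other steps. Until the relay at $h$ stops, all other queries can be simulated without knowing $\theta_h$. So player 1 is a relay learner, and step $h$ succeeds with probability at least $1/16$.

The number $Y\le L'$ of successful steps has $\mathbb EY\ge L'/16$. Therefore
$$\Pr[Y>L/160]\ge\Pr[Y>L'/80]\ge\tfrac1{16}-\tfrac1{80}=\tfrac1{20}.\tag{3}$$

*Accumulating the gains.* Let $G_h=V^{\Phi,\hat\pi}_{1,h}(\circ)-v_h$. Then $G_h\ge0$, $G_{L+1}=0$ and $G_1=\mathrm{Gap}_1(\hat\pi)$. At inactive steps, $G_h=G_{h+1}$.

At an active step, let $Z(\phi)$ be the mass in the relay that $\phi$ sends to gambles. By (2), for every $\phi\in\Phi$,
$$G_h\ge\frac{L\,\Gamma(\phi)}T+\Big(1-\frac{Z(\phi)}T\Big)G_{h+1}.\tag{4}$$
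The identity has $Z<2M$, so $G_h\ge(1-\frac1{2L})G_{h+1}$ at every step. It follows that $G_h\le2G_1$ for all $h$.

Suppose $G_1\le\varepsilon$. At a successful step, Lemma 3.1 gives $\phi\in\Phi_\star$ with $\Gamma(\phi)\ge\Delta M$ and $Z(\phi)\le15M$. Apply (4) with this $\phi$ at successful steps and with the identity elsewhere. Since $M/T=1/(4L)$,
$$G_h-G_{h+1}\ge\frac g{4L}\,\mathbb I\{h\text{ is successful}\}-\frac{15}{4L}\cdot2\varepsilon .$$
Summing over $h\le L$ gives $\varepsilon\ge gY/(4L)-7.5\varepsilon$. Hence $Y\le34\varepsilon L/g<L/160$.

By (3), $\Pr[G_1>\varepsilon]\ge1/20$. Some fixed choice of the parameters $\theta_h$ attains at least this probability. □

## C Missing Proofs for the Upper Bounds

### C.1 Proof of Proposition 3.4

Parts (a) and (c) use the fixed-point reduction of Stoltz and Lugosi (2007). Given weights $w^t$ on $\Phi$, the learner samples from a distribution satisfying
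$$p^t=\sum_\phi w^t(\phi)\,\phi p^t.\tag{5}$$
One exists because every finite Markov chain has a stationary distribution.

**Part (a).** Run Exp4-IX with one expert for each $\phi$, advising $\phi p^t$. By (5) it samples from $p^t$, and Theorem A.2 bounds its regret against $\sum_t\langle\phi p^t,\ell^t\rangle$.

The variables $\langle\phi p^t,\ell^t\rangle$ and $\ell^t(\phi(a^t))$ lie in $[0,1]$ and have the same conditional mean. Azuma's inequality and a union bound over $\Phi$ convert the comparator to either required form, at cost $O(\sqrt{n\iota})$.

**Notation for (b) and (c).** Let $\mu^t$ be the average of the losses realized before round $t$, with $\mu^1=0$. Put $\beta=\lambda/8$ and, coordinatewise,
$$y^t=\ell^t-\mu^t,\qquad\tilde y^t=y^t-\beta(y^t)^2 .$$
Then $|\tilde y^t|\le2|y^t|\le2$. The quadratic term is the correction of Zhou et al. (2026) without its constant part.

Let $\mathcal V=\sum_ty^t(a^t)^2$. The identity $Q_n=\sum_t\frac{t-1}t\,y^t(a^t)^2$ gives $\mathcal V\le2Q_n+1$. Neither regret changes when $\ell^t$ is replaced by $y^t$.

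**Part (c).** Let $w^t$ be exponential weights with rate $\beta/2$ on the losses $\langle\phi p^t,\tilde y^t\rangle$. The second-order bound for exponential weights, Jensen's inequality and (5) give
$$\sum_t\langle p^t-\phi p^t,\tilde y^t\rangle\le\frac{2\ln|\Phi|}\beta+2\beta\sum_t\langle p^t,(y^t)^2\rangle .$$
Let $c^t$ be either $y^t(\phi(a^t))$ or its conditional mean. Lemma A.1 applies to
$$\langle\phi p^t,\tilde y^t\rangle-c^t\qquad\text{with }\rho_t=1,\ s_t=\mathbb E_t[y^t(\phi(a^t))^2],$$
and to
$$y^t(a^t)-4\beta y^t(a^t)^2-\langle p^t,y^t-3\beta(y^t)^2\rangle\qquad\text{with }\rho_t=2,\ s_t=\mathbb E_t[y^t(a^t)^2].$$
Take a union bound and add the three inequalities. This gives $\sum_t(y^t(a^t)-c^t)\le4\beta\mathcal V+C\iota/\beta$ for all $\phi$, which proves (c).

**Part (b).** We use the reduction of Blum and Mansour (2007) with log-barrier learners (Wei and Luo, 2018). As in Lee et al. (2020), a negative term cancels the estimation error. We obtain it from a bonus of the kind used by Foster et al. (2020).

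Let $\eta=\beta/(80\iota)$. Let $\Omega$ be the set of distributions with all entries at least $1/(An)$, and let $\mathcal D$ be the Bregman divergence of $-\eta^{-1}\sum_b\ln w(b)$. For each action $a$, keep $w^t_a\in\Omega$, initially uniform. Sample $a^t$ from a solution of $p^t=\sum_ap^t(a)w^t_a$.

Set $\rho^0_a(b)=A$ and $\rho^t_a(b)=\max_{\tau\le t}1/w^\tau_a(b)$. Define
$$\hat z^t_a(b)=\frac{p^t(a)}{p^t(b)}\mathbb I\{a^t=b\}\,\tilde y^t(b),\qquad z^t_a=\hat z^t_a-\frac{\rho^t_a-\rho^{t-1}_a}{4\eta},$$
$$w^{t+1}_a=\arg\min_{w\in\Omega}\ \langle w,z^t_a\rangle+\mathcal D(w,w^t_a).$$

*Estimation.* Let $c^t_a(b)$ be either $\mathbb I\{a^t=a\}y^t(b)$ or its conditional mean. Stationarity gives $p^t(a)/p^t(b)\le\rho^t_a(b)\le An$. So $X_t=\hat z^t_a(b)-c^t_a(b)$ satisfies Lemma A.1 with $\rho_t=\rho^t_a(b)$ and $s_t=p^t(a)\mathbb E_t[y^t(b)^2]$.

Since $20\iota/\beta=1/(4\eta)$, with probability at least $1-\delta$ we have, for all $a,b$ and both choices of $c$,
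$$\sum_tz^t_a(b)\le\sum_tc^t_a(b)+\frac A{4\eta}.\tag{6}$$

*Mirror descent.* Put
$$d^t_a(b)=w^t_a(b)\big(\rho^t_a(b)-\rho^{t-1}_a(b)\big)=1-\frac{\rho^{t-1}_a(b)}{\rho^t_a(b)}\in[0,1].$$
Then $\sum_td^t_a(b)\le\ln n$. The numbers $\zeta_b=\eta w^t_a(b)z^t_a(b)$ are at least $-2\eta-1/4\ge-1/2$. For $f\in\Omega$, the three-point inequality gives
$$\langle w^t_a-f,z^t_a\rangle\le\mathcal D(f,w^t_a)-\mathcal D(f,w^{t+1}_a)+\sup_{w>0}\big\{\langle w^t_a-w,z^t_a\rangle-\mathcal D(w,w^t_a)\big\}.$$
The supremum equals $\eta^{-1}\sum_b(\zeta_b-\ln(1+\zeta_b))$, which is at most $\eta^{-1}\sum_b\zeta_b^2$. By stationarity, its sum over $a$ is at most $8\eta\,y^t(a^t)^2+\frac1{8\eta}\sum_{a,b}d^t_a(b)$. Stationarity also gives
$$\sum_a\langle w^t_a,z^t_a\rangle=\tilde y^t(a^t)-\frac1{4\eta}\sum_{a,b}d^t_a(b).$$

For a map $\phi$, take $f_a=(1-1/n)e_{\phi(a)}+\mathbf 1/(An)$, so that $\mathcal D(f_a,w^1_a)\le A\ln n/\eta$. Sum over $a$ and $t$ and apply (6). Replacing each $f_a$ by $e_{\phi(a)}$ in $\sum_{t,a}\langle f_a,c^t_a\rangle$ costs at most $2$. We obtain
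$$\sum_t\Big(y^t(a^t)-\sum_ac^t_a(\phi(a))\Big)\le(\beta+8\eta)\mathcal V+\frac{A^2}\eta\Big(\frac{11}8\ln n+\frac14\Big)+2 .$$
The left side is the regret against $\phi$ in either form, which proves (b). □

### C.2 Proof of Theorem 4.2

**Lemma C.1.** *Let $0<\lambda\le1/20$ and $R\ge0$. Suppose each learner of player $i$ in Algorithm 1 satisfies $\overline{\mathrm{Reg}}_\Phi\le\lambda Q_T+R$ with probability at least $1-\delta$. Then, however the other players choose their mixed actions, with probability at least $1-2HS\delta$,*
$$\mathrm{Gap}_i(\hat\pi)\le20\lambda H+2H\mathcal E,\qquad\text{where }\ \mathcal E=\frac HT\Big(R+1+\frac{\ln((T+1)/\delta)}\lambda\Big).$$

*Proof.* To define full loss vectors, draw an independent next state for every action of player $i$ in every round.

*Optimism.* At $(h,s)$, the regret bound says that for all $\phi\in\Phi$,
$$\mathbb E_{\boldsymbol a\sim\hat\pi_h(\cdot\mid s)}(r_{i,h}+\mathbb P_h\hat V_{h+1})(s,\phi(a_i),\boldsymbol a_{-i})\le\frac1T\sum_tX^t+\frac HT(\lambda Q_T+R).$$
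Backward induction gives $V^{\Phi,\hat\pi}_{i,h}\le\hat V_h$.

*Size of the estimate.* For $z\in\{0,1/T,\dots,1\}$, let $Y_t=X^t/H-z$. Using $e^x\le1+x+x^2$ and $(Y_t+\lambda Y_t^2)^2\le4Y_t^2$,
$$\mathbb E_t\exp\big(\lambda(Y_t+\lambda Y_t^2)\big)\le\exp\big(\lambda\,\mathbb E_t[Y_t+5\lambda Y_t^2]\big).$$
So with probability at least $1-\delta$, for all these $z$,
$$\sum_t(Y_t+\lambda Y_t^2)\le\sum_t\mathbb E_t[Y_t+5\lambda Y_t^2]+\frac{\ln((T+1)/\delta)}\lambda .$$
Let $\mu$ and $\sigma^2$ be the mean and variance of $X=r_{i,h}+\hat V_{h+1}(s')$ under $\hat\pi_h(\cdot\mid s)$ and $\mathbb P_h$. Choose $z$ within $1/T$ of $\mu/H$. Since $Q_T\le\sum_tY_t^2$, we get
$$\hat V_h(s)\le\mu+5\lambda\sigma^2/H+\mathcal E .$$

*Telescoping.* We use a quadratic potential, as in Lee and Oh (2025). The function $\Psi(v)=v+10\lambda v^2/H$ is increasing with slope at most $2$ on $[0,H]$. Therefore
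$$\Psi(\hat V_h(s))\le\Psi(\mu)+\frac{10\lambda\sigma^2}H+2\mathcal E=\mathbb E\,\Psi(X)+2\mathcal E\le\mathbb E\big[r_{i,h}+\Psi(\hat V_{h+1}(s'))\big]+20\lambda+2\mathcal E .$$
Unrolling along $\hat\pi$ gives $\hat V_1(s_1)\le V^{\hat\pi}_{i,1}(s_1)+20\lambda H+2H\mathcal E$. Together with optimism, this proves the lemma. □

*Proof of Theorem 4.2.* Take $\lambda=\varepsilon/(40H)$ and $\delta=p/(2HS)$. By Lemma C.1, it suffices to have $\mathcal E\le\varepsilon/(4H)$. The three parts of Proposition 3.4 achieve this with
$$T=\widetilde O(H^4A/\varepsilon^2),\qquad T=\widetilde O(H^3A^2/\varepsilon^2),\qquad T=\widetilde O(H^3/\varepsilon^2),$$
respectively. The decentralized version uses the better of the first two and makes $HST$ queries. The cooperative version uses the third and makes $mAHST$ queries. □
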